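# Online Bi-level Data Selection: A Lagged Reference Model Converges, and No Stateless Rule Does

Claude

*Autonomous unpublished manuscript*

## Abstract

Online data selection scores each incoming batch, trains on the best tokens and discards the scores. It is motivated by a bi-level problem, but it has not been known to solve that problem. The guarantee for BLADE (Wang et al., 2026) assumes a stored weight for every token and a pass over the corpus at every step, and the single-pass case was left open. We prove convergence in that case and show why the second model is needed. First, under a Polyak–Łojasiewicz condition, top-$k$ excess-loss selection against a frozen reference globally minimizes the bi-level penalty over all selection rules. Second, refreshing the reference periodically reaches a stationary point of the bi-level objective at rate $\tilde O(T^{-1/7})$ in the number of batches. This holds with hard masks, at every batch size, and with no dependence on the corpus size. Third, every almost-everywhere continuous rule that sees only the current model and batch fails on a two-dimensional strongly convex instance. This includes selection by exact influence functions. Finally, for a model with $d$ parameters, a smooth selector needs $\Omega(d)$ state variables to make the optimum linearly stable.

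## 1 Introduction

The goal of model-aware data selection is to keep the training tokens that produce the model with the smallest validation loss. This is a bi-level problem with one variable per token. Online methods never store these variables. They rank each batch by an influence-type score [2, 3], or by excess loss relative to a reference model [4, 5], and take a gradient step on the top of the ranking.

Wang et al. [1] connected the two kinds of score. Their method, BLADE, obtains the excess loss from a penalized form of the bi-level problem and retrains the reference periodically. Their convergence theorem treats a Frank–Wolfe iteration on all $N$ token weights with step size $T^{-3/4}$. Their implementation uses step size one, sees one batch at a time and remembers no weights. They leave its analysis open.

The difference is substantial, because Frank–Wolfe with step size one generally jumps between vertices forever. It is therefore unclear whether the online algorithm optimizes anything. It is also unclear whether the reference is only a cheap substitute for an inverse Hessian. If it were, exact influence scores would work at least as well and the second model could be dropped.

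We show that the online algorithm converges, and that the reference has a role that no accurate score can replace: its lag stabilizes training. Our contributions are the following.

- **What excess-loss selection computes.** Against any frozen reference, the time average of the hard masks globally minimizes the training regret of that reference. The rate is $\tilde O(1/\tau)$ in $\tau$ steps, and the losses need not be convex (Theorem 1).
- **Convergence of single-pass BLADE.** With periodic refreshes, the bi-level Frank–Wolfe gap falls to $\varepsilon$ after $\tilde O(\varepsilon^{-7})$ batches. The bound is independent of $N$, and a streaming version stores three parameter vectors (Theorem 2).
- **Necessity of state.** No regular stateless rule converges to the optimum on a simple Gaussian family, whatever the learning-rate schedule (Theorem 3). On the same family, a smooth selector with at most $d/4-1$ state variables leaves the optimum linearly unstable, while $d$ variables suffice (Theorem 4).

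## 2 Methodology

We formulate selection from a stream, specify the algorithm and state its guarantees. Formal statements and proofs are in Appendix A.

### 2.1 Problem Formulation

Tokens $z$ are drawn from a distribution $P$, for example the uniform distribution on a corpus. A model $u\in\mathbb R^d$ has training loss $\ell(u;z)$ and validation loss $f(u)=\mathbb E\,\ell_{\rm val}(u;z')$. From each batch of $b$ independent tokens we keep $k$, where $1\le k<b$ and $\gamma=k/b$. The token weights and the weighted loss of [1] become
$$
\mathcal A=\{\alpha:\ 0\le\alpha(z)\le1,\ \mathbb E\,\alpha(z)=\gamma\},\qquad \mathcal L(\alpha,u)=\gamma^{-1}\,\mathbb E[\alpha(z)\ell(u;z)].
$$

A *rule* maps a batch to a possibly random subset of size $k$. We identify it with its inclusion probabilities $\pi(z_{1:b})\in[0,1]^b$, which sum to $k$. Its weights $\alpha(z)=b^{-1}\sum_i\mathbb E[\pi_i\mid z_i=z]$ satisfy
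$$
\mathcal L(\alpha,u)=\mathbb E\Big[\frac1k\sum_{i=1}^b\pi_i\,\ell(u;z_i)\Big].\tag{1}
$$
Let $\mathcal A_b\subseteq\mathcal A$ be the convex set of weights of all rules. The bi-level problem is
$$
F^*=\min_{\alpha\in\mathcal A_b}F(\alpha),\qquad F(\alpha)=f(u(\alpha)),\qquad u(\alpha)=\arg\min_u\mathcal L(\alpha,u).\tag{2}
$$

As in [1], stationarity is measured by the Frank–Wolfe gap, the largest rate of decrease of $F$ along a segment from $\alpha$ to a feasible $\beta$. By the implicit function theorem it equals
$$
G(\alpha)=\sup_{\beta\in\mathcal A_b}\big\langle \nabla^2\mathcal L(\alpha,u)^{-1}\nabla f(u),\ \nabla\mathcal L(\beta,u)\big\rangle,\qquad u=u(\alpha).\tag{3}
$$
Gradients are always taken in the model. Replacing $\mathcal A_b$ by $\mathcal A$ in (3) changes the gap by only $O(b^{-1/2})$.

The penalized objective of [1, 6, 7] is
$$
\mathcal H_\lambda(\alpha,w)=f(w)+\lambda R(\alpha,w),\qquad R(\alpha,w)=\mathcal L(\alpha,w)-\min_u\mathcal L(\alpha,u).
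$$
We call $R$ the regret of the reference $w$, and write $R^*(w)=\inf_{\alpha\in\mathcal A_b}R(\alpha,w)$.

### 2.2 Single-Pass Selection with a Lagged Reference

**Algorithm Procedure.** Fix a step size $\eta$, a penalty $\lambda\ge1$, an episode length $\tau=2n$ and a refresh length $K$. The proxy $u$ and the reference $w_0$ both start at the initial model, which we take as the origin. Episodes are indexed by $e=0,\dots,E$.

*Update on $u$ (proxy).* For $t=0,\dots,\tau-1$, draw a fresh batch and keep the $k$ tokens with the largest excess loss $\ell(u_t;z)-\ell(w_e;z)$, breaking ties by position. Set $u_{t+1}=u_t-\eta g_t$, where $g_t$ is the mean gradient of the kept tokens. The next episode starts from $u_\tau$.

*Update on $w$ (reference).* Episode $0$ is a warm-up and ends with $w_1=u_\tau$. All later episodes use one of two refreshes.

- *Synchronized refresh, as in BLADE.* At each of $K$ independent uniform times in $\{n,\dots,2n-1\}$, draw an extra batch, mask it with the current scores and set it aside. After the episode, start from $u_\tau$ and take $K$ SGD steps of size $\eta$. Each step uses the mean loss of the kept tokens of one set-aside batch, plus $1/\lambda$ times the loss of a fresh validation sample. The result is $w_{e+1}$.
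- *Streaming refresh.* At each step $t\in\{n,\dots,2n-1\}$, compute at $w_e$ the mean gradient of the kept tokens, plus $1/\lambda$ times a fresh validation gradient. Let $\hat g$ be the average of these vectors, and set $w_{e+1}=w_e-\hat g/(2L)$, where $L$ is the smoothness constant. This stores only $u$, $w$ and $\hat g$.

*Weights $\alpha$ (analysis only).* Let $\alpha_t$ be the weights of the rule used at step $t$, and let $\bar\alpha_e=n^{-1}\sum_{t=n}^{2n-1}\alpha_t$. The algorithm never forms them.

In [1] the reference is trained on the current weight vector, which a memoryless algorithm does not have. We read this as training on a sample of recently selected tokens. Section 4.3 shows that using only the latest mask fails.

**Convergence Analysis.** The top-$k$ rule maximizes the kept excess loss in every batch. By (1), the expected mean score of the kept tokens is therefore
$$
D_w(u)=\max_{\alpha\in\mathcal A_b}\big[\mathcal L(\alpha,u)-\mathcal L(\alpha,w)\big],\tag{4}
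$$
and the proxy runs stochastic subgradient descent on $D_w$. Exchanging $\min_u$ with $\max_\alpha$ would give $\min D_w=-R^*(w)$. We prove that the Polyak–Łojasiewicz (PL) condition justifies this exchange.

**Theorem 1 (Informal).** *For every frozen reference $w$, the proxy converges to a model $u_w=u(\alpha_w)$, where $\alpha_w$ is a global minimizer of $R(\cdot,w)$. After $\tau$ steps, the averaged mask has expected regret at most $R^*(w)+\tilde O(1/\tau)$.*

Thus an episode of greedy masks performs an exact minimization of $\mathcal H_\lambda$ over all token weights, up to a vanishing error. The refresh then decreases $\mathcal H_\lambda$ in $w$. The memoryless algorithm is an alternating minimization, which explains why it needs no step size for $\alpha$.

**Theorem 2 (Informal).** *With either refresh, and for every batch size,*
$$
\frac1E\sum_{e=1}^E\mathbb E\,G(\bar\alpha_e)=O\Big(\frac1\lambda+\sqrt{\frac\lambda E}+\lambda\sqrt\eta\Big).
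$$
*With tuned parameters this is $\tilde O(T^{-1/7})$ after $T$ batches. The proxy stays within $O(\sqrt\eta)$ of $u(\bar\alpha_e)$ during the second half of each episode.*

### 2.3 The Reference Model Is More than a Hessian Approximation

Theorem 1 identifies the limit of static excess-loss selection [4, 5] when the reference belongs to the proxy's model class. By (4), the limit satisfies
$$
\mathcal L(\alpha,u_w)\le\mathcal L(\alpha,w)-R^*(w)\qquad\text{for every }\alpha\in\mathcal A_b.
$$
It is at least as good as the reference on every selectable part of the corpus. At the limit the kept tokens have mean score $-R^*(w)\le0$, which agrees with the drift towards non-positive scores reported in [1, Figure 3]. However, the limit depends on the validation loss only through $w$, and it need not solve (2).

Exact influence scores have the opposite defect. They are the coordinates of the true hyper-gradient, up to sign, but following them greedily can make the optimum repelling. Section 4 shows that a stateless rule cannot avoid both defects.

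| Selection criterion | State | Outcome on the family of Section 4 |
|---|---|---|
| Excess loss, static reference built from validation data | none learned from the pool | Fails on some pool |
| Exact influence, gradient alignment, any regular stateless rule | none | Fails on some pool |
| Any smooth selector with small state | $\le d/4-1$ | Optimum linearly unstable on some pools |
| Excess loss, lagged reference | $O(d)$ | Reaches any accuracy on every pool |

## 3 Related Work

**Data Selection.** Excess-loss selection is due to Mindermann et al. [4] and was applied to tokens by Lin et al. [5]. The penalized formulation and the synchronized reference that we analyze come from [1].

Kawaguchi and Lu [8] observed that training on the largest losses of each batch is unbiased SGD on a surrogate objective; see also [9, 10]. Equation (4) is that observation applied to excess losses. DoReMi [11] explicitly minimizes a worst-case excess loss over domains. These results concern the surrogate or robust objective, whereas we use it to solve the validation problem (2).

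Fan et al. [12] quantify the one-step gain of online selection. Theorem 3 shows that, for stateless rules, such gains need not accumulate to the optimum. Ivanova and Ablin [13] found a different failure, in which stored weights become very sparse under warm-started updates.

**Bi-level Optimization.** First-order penalty methods are analyzed in [6, 7]. With noisy gradients, Kwon et al. [7] obtain complexity $O(\varepsilon^{-7})$, and $O(\varepsilon^{-5})$ under mean-squared smoothness. Roy et al. [14] give a deterministic second-order method for reweighting strongly convex losses. These methods store and update the outer variable, which here has one coordinate per token. A weighting network [15] removes that cost but restricts the weights to a parametric family. To our knowledge, Theorem 2 is the first bi-level guarantee for memoryless top-$k$ selection.

Our upper bound uses the Moreau-envelope argument of Davis and Drusvyatskiy [16], and the idea of recovering a dual solution by averaging along a subgradient method [17]. The lower bounds use the fact that a product of three positive definite matrices can have eigenvalues with negative real part [18], and an eigenvector count in the style of the Hautus test [19]. In control, lagged copies of the state are used to stabilize unknown equilibria under the name of washout filters [20].

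## 4 Comparisons on Solvable Instances

We compare selectors on a family for which the optimum is known exactly. The proofs are in Appendix B.

### 4.1 Setup

Let $d$ be even. Let $H,\Sigma,A$ be block diagonal with $d/2$ copies of the positive definite blocks
$$
H_0=\begin{pmatrix}8&0\\0&1\end{pmatrix},\qquad \Sigma_0=\begin{pmatrix}1&2\\2&5\end{pmatrix},\qquad A_0=\begin{pmatrix}1&-2\\-2&5\end{pmatrix}.
$$
The instance with pool mean $m\in\mathbb R^d$ is
$$
z\sim\mathcal N(m,\Sigma),\qquad \ell(u;z)=\tfrac12(u-z)^\top H(u-z),\qquad f(u)=\tfrac12u^\top Au.
$$
A selector may be designed with knowledge of everything except $m$. Let $c>0$ be the expected mean of the $k$ largest of $b$ independent standard normal variables.

These instances satisfy the assumptions of Appendix A, uniformly for bounded $m$. The model $u(\alpha)$ is the mean of the kept tokens and is affine in $\alpha$. Hence $F$ is convex and $F-F^*\le G$. By Theorem 2, the algorithm of Section 2.2 achieves expected validation loss $F^*+O(\varepsilon)$, averaged over the second halves of its episodes.

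### 4.2 Comparison with Stateless Selectors

A *stateless selector* is a measurable family of rules $\pi(u,z_{1:b})$ indexed by the current model. It is *regular* if, for Lebesgue-almost every $(u,z_{1:b})$, the map $\pi(\cdot,z_{1:b})$ is continuous at $u$.

Top-$k$ selection by any score that is continuous in $u$ and almost never tied is regular. So is softmax sampling from a continuous score. This covers the loss, the gradient norm, gradient alignment, excess loss against a fixed reference, and the exact influence score $\langle\nabla\ell(u;z),H^{-1}\nabla f(u)\rangle$.

**Theorem 3.** *Let $d=2$ and $1\le k<b$. For every regular stateless selector there are $m$ with $\|m\|\le1+3c$ and $\delta>0$ with the following property. Run SGD on the kept tokens from $u_0=0$, with any deterministic step sizes $\eta_t\in(0,1/8]$. Then every finite window $I$ of consecutive steps with $S=\sum_{t\in I}\eta_t\ge1/\delta$ satisfies*
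$$
\frac1S\sum_{t\in I}\eta_t\,\mathbb E f(u_t)\ \ge\ F^*+\delta.
$$
*For exact influence scores one can take $m=0$, where uniformly random selection is optimal.*

The proof is a dichotomy. Every point is the optimum for some pool, so a selector with the correct fixed points must agree with the influence rule. The influence rule, in turn, is repelled from the optimum of the centered pool.

### 4.3 Analysis

**The effect of the size of the state.** One might try to repair this with a small auxiliary model. Let the selector be $\pi(u,\xi,z_{1:b})$, with a state $\xi\in\mathbb R^p$, and let $\bar z(u,\xi;m)$ be the expected mean of the kept tokens. Consider the mean dynamics
$$
u_{t+1}=u_t-\eta_tH\big(u_t-\bar z(u_t,\xi_t;m)\big),\qquad \xi_{t+1}=\xi_t+B_t\,\Xi(u_t,\xi_t;m).\tag{5}
$$
The drift $\Xi\in\mathbb R^p$ may depend on the pool in any way. The gains $B_t$ are arbitrary $p\times p$ matrices, so frozen states, slow updates and periodic refreshes are all included.

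Call the selector *smooth* on an open set $\Omega\subseteq\mathbb R^{d+p}$ if $\bar z$ and $\Xi$ are $C^1$ on $\Omega\times\mathbb R^d$. An *equilibrium* is a point of $\Omega$ with $\bar z=u$ and $\Xi=0$. For $y\ne0$, put
$$
\|x\|_\Sigma=\sqrt{x^\top\Sigma x},\qquad\psi(y)=\frac{c\,\Sigma Ay}{\|Ay\|_\Sigma},\qquad m(y)=y+\psi(y).
$$
By Lemma 4, $y$ is the optimal model for the pool with mean $m(y)$.

**Theorem 4.**

*(a) Let $p\le d/4-1$ and fix a smooth selector. For almost every $y$ with $0<\|Ay\|_\Sigma<c/3$, every equilibrium $(y,\xi)$ for the pool $m(y)$ is linearly unstable. More precisely, the linearization of (5) has an unbounded solution for all gains $B_t$ and all $\eta_t>0$ with $\sum_t\eta_t=\infty$.*

*(b) There is a smooth excess-loss selector with $p=d$ such that, for every $y\neq0$, the pool $m(y)$ has an equilibrium $(y,\xi)$. Its linearization is exponentially stable for a small enough constant step size and a long enough refresh period.*

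**The effect of averaging the masks.** Take $d=1$, $z\sim\mathcal N(0,1)$, $\ell=\frac12(u-z)^2$ and $f=\frac12u^2$, so that $F^*=0$. Any single top-$k$ rule with $u\ne w$ has $u(\alpha)=\pm c$. A reference trained to optimality on that rule equals $\pm c\lambda/(1+\lambda)$. This model is $u(\beta)$ for a mixture $\beta$ of the two rules, so $R^*(w)=0$ and Theorem 1 gives $u_w=w$. Every episode then ends near a model with validation loss at least $c^2/8$. Training the reference on the latest mask alone therefore fails for every $\lambda\ge1$.

## 5 Conclusion

Greedy excess-loss selection against a frozen reference minimizes the bi-level penalty over all token weights without storing any of them. Periodic refreshes turn this into a convergent single-pass algorithm, which answers the question left open in [1]. The second model cannot be removed by computing influence more accurately. Regular stateless rules fail, and smooth selectors need state proportional to the model size to stabilize the optimum.

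## A Convergence of Single-Pass Selection

### A.1 Assumptions and Basic Bounds

**Assumption 1 (Smoothness and noise).** The functions $\ell(\cdot;z)$ and $\ell_{\rm val}(\cdot;z')$ have $L$-Lipschitz gradients, and $\ell(\cdot;z)$ has a $\rho$-Lipschitz Hessian. At the origin, both losses are integrable and both gradients have second moment at most $\sigma^2$.

**Assumption 2 (PL condition).** For every $\alpha\in\mathcal A_b$, each of $\mathcal L(\alpha,\cdot)$ and $J_\alpha=\mathcal L(\alpha,\cdot)+f/\lambda$ has a unique minimizer and satisfies $\|\nabla h\|^2\ge2\mu(h-\min h)$. Here $0<\mu\le L$ does not depend on $\lambda$.

These assumptions are of the same kind as those in [1]. We do not assume convexity, bounded losses or gradients, or any margin between scores. In this appendix, $C$ and $\eta_0\le1/3$ denote positive constants that depend only on $L,\rho,\sigma,\mu,\gamma$. The value of $C$ may change from line to line.

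A smooth $\mu$-PL function $h$ with unique minimizer $x^*$ satisfies [21]
$$
h(x)-h(x^*)\ge\tfrac\mu2\|x-x^*\|^2,\qquad\|\nabla h(x)\|\ge\mu\|x-x^*\|.\tag{6}
$$
In particular, $\nabla^2\mathcal L(\alpha,u(\alpha))\succeq\mu I$.

Under any rule, the mean gradient $g$ of the kept tokens at a point $x$ satisfies
$$
\mathbb E\|g\|^2\le\gamma^{-1}\mathbb E\|\nabla\ell(x;z)\|^2\le C(1+\|x\|^2).\tag{7}
$$
Validation gradients obey the same final bound. Let $w(\alpha)$ be the minimizer of $J_\alpha$. Applying (6) and the PL inequality at the origin and at $u(\alpha)$ gives
$$
\|u(\alpha)\|+\|w(\alpha)\|\le C,\qquad\|w(\alpha)-u(\alpha)\|\le\frac C\lambda,\qquad J_\alpha(u(\alpha))-\min J_\alpha\le\frac C{\lambda^2}.\tag{8}
$$
It follows from (3) that $G\le C$.

### A.2 A Frozen Reference

Fix $w$. Write $\varphi_\alpha(u)=\mathcal L(\alpha,u)-\mathcal L(\alpha,w)$ and $D=D_w=\max_\alpha\varphi_\alpha$. Note that $\min\varphi_\alpha=-R(\alpha,w)$. The function $D$ is locally Lipschitz by (7) and coercive by (6).

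**Lemma 1 (An active rule).** *If $\hat x$ minimizes $D(x)+L\|x-u\|^2$, then some $\alpha\in\mathcal A_b$ satisfies $\varphi_\alpha(\hat x)=D(\hat x)$ and $\nabla\varphi_\alpha(\hat x)=2L(u-\hat x)$.*

*Proof.* The rules form a convex, weak-$*$ compact subset of $L^\infty(P^b)^b$. By (1) and integrability, the set
$$
\mathcal K=\big\{\big(\varphi_\alpha(\hat x),\ \nabla\varphi_\alpha(\hat x)+2L(\hat x-u)\big):\alpha\in\mathcal A_b\big\}
$$
is a continuous affine image of it. So $\mathcal K$ is convex and compact.

Let $\omega(h)=\max_{(a,g)\in\mathcal K}(a+\langle g,h\rangle)$. Smoothness and the minimality of $\hat x$ give $\omega(h)\ge\omega(0)-\frac32L\|h\|^2$. Since $\omega$ is convex, it is minimized at $0$. Hence $0$ belongs to $\partial\omega(0)=\{g:(D(\hat x),g)\in\mathcal K\}$. ∎

**Theorem 1.** *Under Assumptions 1 and 2, $D_w$ has a unique minimizer $u_w$, and $D_w(u_w)=-R^*(w)$. Moreover, $u_w=u(\alpha_w)$ for a minimizer $\alpha_w$ of $R(\cdot,w)$.*

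*Let $\eta\le\eta_0$ and $n\ge\frac6{\mu\eta}\log\frac1\eta$. Run one episode from $u_0$, with averaged weights $\bar\alpha$. Then*
$$
\mathbb E[R(\bar\alpha,w)-R^*(w)]+\mathbb E\|u(\bar\alpha)-u_w\|^2+\max_{n\le t\le2n}\mathbb E\|u_t-u_w\|^2\le C(1+\|u_0\|^2)\eta.
$$
*The constants do not depend on $w$.*

*Proof.* **Step 1: a saddle point.** Let $u^*$ minimize $D$, and let $D^*=D(u^*)$. Lemma 1 with $u=\hat x=u^*$ gives $\alpha_w$ such that $\varphi_{\alpha_w}(u^*)=D^*$ and $\nabla\varphi_{\alpha_w}(u^*)=0$. By the PL condition, $u^*=u(\alpha_w)$ and $\min\varphi_{\alpha_w}=D^*$.

Every $\alpha$ satisfies $\min\varphi_\alpha\le\varphi_\alpha(u^*)\le D^*$. Thus $\alpha_w$ minimizes $R(\cdot,w)$, and $D^*=-R^*(w)$. Also
$$
D(x)\ge\varphi_{\alpha_w}(x)\ge D^*+\tfrac\mu2\|x-u^*\|^2,\tag{9}
$$
so $u^*$ is unique. By (8), $\|u^*\|\le C$.

**Step 2: contraction of the proxy.** Define
$$
V(u)=\min_x\big[D(x)+L\|x-u\|^2\big]-D^*,
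$$
and let $\hat x$ attain the minimum. The bound (9) and the choice $x=u^*$ give
$$
\tfrac\mu4\|u-u^*\|^2\le V(u)\le L\|u-u^*\|^2.\tag{10}
$$
With $\alpha$ from Lemma 1, the PL condition gives
$$
D(\hat x)-D^*\le\varphi_\alpha(\hat x)-\min\varphi_\alpha\le\frac{2L^2}\mu\|u-\hat x\|^2.
$$
Therefore $V(u)\le(3L^2/\mu)\|u-\hat x\|^2$.

Now take $u=u_t$, and write $\mathbb E_t$ for expectation given the past. We have $\varphi_{\alpha_t}(u_t)=D(u_t)$ and $\mathbb E_tg_t=\nabla\varphi_{\alpha_t}(u_t)$. Smoothness of $\varphi_{\alpha_t}$, the bound $\varphi_{\alpha_t}\le D$ and the minimality of $\hat x$ give
$$
\langle\mathbb E_tg_t,\hat x-u_t\rangle\le D(\hat x)-D(u_t)+\tfrac L2\|\hat x-u_t\|^2\le-\tfrac L2\|\hat x-u_t\|^2.
$$
Use the same $\hat x$ to bound $V(u_{t+1})$, and then apply (7) and (10):
$$
\begin{aligned}
\mathbb E_tV(u_{t+1})&\le V(u_t)-L^2\eta\|\hat x-u_t\|^2+L\eta^2\,\mathbb E_t\|g_t\|^2\\
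&\le(1-\mu\eta/3)V(u_t)+C\eta^2(1+V(u_t)).
\end{aligned}
$$
For $\eta\le\eta_0$ this is at most $(1-\mu\eta/6)V(u_t)+C\eta^2$. Put $\theta=(1+\|u_0\|^2)\eta$. By the choice of $n$,
$$
\mathbb E\|u_t-u^*\|^2\le C\theta\quad\text{and}\quad\eta\,\mathbb E\|g_t\|^2\le C\theta\qquad\text{for }t\ge n.\tag{11}
$$

**Step 3: the averaged mask.** All sums run over $n\le t<2n$, and we use $\eta n\ge6/\mu$. Since $D^*\le\varphi_{\alpha_t}(u_t)$, smoothness gives
$$
D^*-\varphi_{\bar\alpha}(u^*)\le\frac1n\sum_t\Big(\langle\mathbb E_tg_t,u_t-u^*\rangle+\frac L2\|u_t-u^*\|^2\Big).
$$
Substitute the identity
$$
2\eta\langle g_t,u_t-u^*\rangle=\|u_t-u^*\|^2-\|u_{t+1}-u^*\|^2+\eta^2\|g_t\|^2.
$$
Telescoping and (11) yield $\mathbb E[D^*-\varphi_{\bar\alpha}(u^*)]\le C\theta$.

Next,
$$
\nabla\varphi_{\bar\alpha}(u^*)=\frac{u_n-u_{2n}}{\eta n}+\frac1n\sum_t(\mathbb E_tg_t-g_t)+\frac1n\sum_t\big(\nabla\varphi_{\alpha_t}(u^*)-\nabla\varphi_{\alpha_t}(u_t)\big).
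$$
Each of the three terms has second moment at most $C\theta$ by (11). For the middle term this uses the orthogonality of martingale differences and $1/n\le C\eta$.

Finally, the PL condition and (6) give, for every realization,
$$
R(\bar\alpha,w)-R^*(w)\le D^*-\varphi_{\bar\alpha}(u^*)+\frac{\|\nabla\varphi_{\bar\alpha}(u^*)\|^2}{2\mu},\qquad\|u(\bar\alpha)-u^*\|\le\frac{\|\nabla\varphi_{\bar\alpha}(u^*)\|}\mu.
$$
Taking expectations completes the proof. ∎

### A.3 Convergence Rate

For a pair $(\alpha,w)$, define
$$
q=R(\alpha,w)-R^*(w),\qquad r=J_\alpha(w)-\min J_\alpha.
$$
Then $\lambda q$ and $\lambda r$ are the largest decreases of $\mathcal H_\lambda$ that can be obtained by changing only $\alpha$ and only $w$, respectively.

**Lemma 2 (From blockwise optimality to the bi-level gap).** $G(\alpha)\le C\big(1/\lambda+\lambda\sqrt{q+r}\big)$.

*Proof.* Since $G\le C$, we may assume $q,r\le1$. Put
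$$
u=u(\alpha),\qquad H_\alpha=\nabla^2\mathcal L(\alpha,u),\qquad v=-H_\alpha^{-1}\nabla f(u),\qquad h=w-u.
$$
By (6) and (8), $\|h\|\le C(\sqrt r+1/\lambda)$. Since $J_\alpha$ is $2L$-smooth, $\|\nabla J_\alpha(w)\|^2\le4Lr$. Taylor expansion at $u$ gives
$$
\big\|\nabla J_\alpha(w)-H_\alpha(h-v/\lambda)\big\|\le\tfrac\rho2\|h\|^2+\tfrac L\lambda\|h\|.
$$
These three bounds imply
$$
\|\lambda h-v\|+\lambda\|h\|^2\le C(\lambda\sqrt r+1/\lambda).\tag{12}
$$

Fix $\beta\in\mathcal A_b$, and let $\alpha_s=(1-s)\alpha+s\beta$ for $s\in(0,1]$. Since $\nabla\mathcal L(\alpha_s,u)=s\nabla\mathcal L(\beta,u)$, the PL condition gives $R(\alpha_s,u)\le Cs^2$. Hence
$$
R(\alpha,w)-q\le R(\alpha_s,w)\le(1-s)R(\alpha,w)+s\big[\mathcal L(\beta,w)-\mathcal L(\beta,u)\big]+Cs^2.
$$
Take $s=\sqrt q$, or let $s\to0$ if $q=0$. As $R\ge0$, we obtain $\mathcal L(\beta,w)-\mathcal L(\beta,u)\ge-C\sqrt q$. By smoothness,
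$$
-\langle\nabla\mathcal L(\beta,u),h\rangle\le C\sqrt q+\tfrac L2\|h\|^2.
$$
Multiply by $\lambda$ and use (12) to replace $\lambda h$ by $v$. Taking the supremum over $\beta$ gives the claim. ∎

Let $q_e,r_e$ be the residuals of the pair $(\bar\alpha_e,w_e)$, and let $r_e'=J_{\bar\alpha_e}(w_{e+1})-\min J_{\bar\alpha_e}$. From now on, assume
$$
\eta\le\eta_0,\qquad n,K\ge\tfrac6{\mu\eta}\log\tfrac1\eta.\tag{13}
$$
By (7), all iterates have finite second moments, so the expectations below are finite. Theorem 1 and (8) give $\mathbb E\|u_\tau\|^2\le C+C\eta\,\mathbb E\|u_0\|^2$ in each episode. After decreasing $\eta_0$, induction shows that every episode starts and ends with $\mathbb E\|u\|^2\le C$. Thus the bound of Theorem 1 is $C\eta$ in every episode. In particular, $\mathbb Eq_e\le C\eta$.

**Lemma 3 (Progress of a refresh).** *For $e\ge1$, both refreshes satisfy $\mathbb Er_e'\le(1-\frac\mu{4L})\mathbb Er_e+C\eta$.*

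*Proof.* Write $J=J_{\bar\alpha_e}$ and $J^*=\min J$. By (6) and (8),
$$
\|x\|^2\le C(1+J(x)-J^*)\qquad\text{for all }x.\tag{14}
$$

*Synchronized refresh.* Condition on the earlier episodes and on the proxy's path in episode $e$. The masked set-aside batches are then independent, and each has weights $\bar\alpha_e$. So the refresh is SGD on $J$ with unbiased gradients. By smoothness, the PL condition, (7) and (14), its iterates satisfy
$$
\mathbb E[J(x_{j+1})-J^*]\le(1-2\mu\eta+C\eta^2)\,\mathbb E[J(x_j)-J^*]+C\eta^2.
$$
The factor is at most $1-\mu\eta$ for $\eta\le\eta_0$. Since $x_0=u_\tau$, we have $\mathbb E[J(x_0)-J^*]\le C$. By (13), $\mathbb Er'_e\le C\eta$.

*Streaming refresh.* The error $\zeta=\hat g-\nabla J(w_e)$ is an average of $n$ martingale differences. By (7) and (14), $\mathbb E\|\zeta\|^2\le C\eta(1+\mathbb Er_e)$. For every realization, $2L$-smoothness and the PL condition give
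$$
r_e'\le r_e-\frac{\|\nabla J(w_e)\|^2}{4L}+\frac{\|\zeta\|^2}{4L}\le\Big(1-\frac\mu{2L}\Big)r_e+\frac{\|\zeta\|^2}{4L}.
$$
Take expectations and use $\eta\le\eta_0$. ∎

**Theorem 2.** *Under Assumptions 1 and 2 and condition (13), the following hold for either refresh and every $\lambda\ge1$.*

*(a) The iterates approach blockwise global minimizers of $\mathcal H_\lambda$:*
$$
\frac1E\sum_{e=1}^E\mathbb E[\lambda q_e+\lambda r_e]\le C\Big(\frac1E+\lambda\eta\Big).
$$

*(b) In each episode, $\mathbb E\|u_t-u(\bar\alpha_e)\|^2\le C\eta$ for $n\le t\le2n$, and*
$$
\frac1E\sum_{e=1}^E\mathbb E\,G(\bar\alpha_e)\le C\Big(\frac1\lambda+\sqrt{\frac\lambda E}+\lambda\sqrt\eta\Big).
$$
*For small $\varepsilon$, the choice $\lambda=1/\varepsilon$, $E=\lceil\varepsilon^{-3}\rceil$, $\eta=\varepsilon^4$ gives gap $O(\varepsilon)$ from $O(\varepsilon^{-7}\log\frac1\varepsilon)$ batches and validation samples.*

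*(c) Taking the supremum in (3) over all of $\mathcal A$ increases the gap by at most $C/\sqrt b$.*

*Proof.* (a) Use the potential
$$
\Phi(w)=\lambda^{-1}\min_\alpha\mathcal H_\lambda(\alpha,w)=f(w)/\lambda+R^*(w).
$$
By the definitions of the residuals,
$$
\Phi(w_{e+1})\le\lambda^{-1}\mathcal H_\lambda(\bar\alpha_e,w_{e+1})=\Phi(w_e)+q_e-r_e+r_e'.
$$
Sum over $e$, and apply Lemma 3 and $\mathbb Eq_e\le C\eta$:
$$
\frac\mu{4L}\sum_{e=1}^E\mathbb Er_e\le\mathbb E\,\Phi(w_1)-\inf\Phi+CE\eta.
$$
By (8),
$$
\inf\Phi\ge\inf_\alpha F(\alpha)/\lambda-C/\lambda^2\ge(f(0)-C)/\lambda.
$$
After the warm-up, $R^*(w_1)\le R(\alpha_{w_0},w_1)\le\frac L2\|w_1-u_{w_0}\|^2$. Theorem 1 therefore gives $\mathbb E\,\Phi(w_1)\le(f(0)+C)/\lambda+C\eta$. Combining these bounds proves (a).

(b) The tracking bound follows from Theorem 1 and the triangle inequality. The gap bound follows from Lemma 2, Jensen's inequality and (a).

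(c) Given $\beta\in\mathcal A$, put $\beta_i=\beta(z_i)$ and $X=\sum_i\beta_i$. Define a rule by
$$
\pi_i=\frac kX\,\beta_i\quad\text{if }X\ge k,\qquad 1-\pi_i=\frac{b-k}{b-X}\,(1-\beta_i)\quad\text{if }X<k.
$$
Then $|\pi_i-\beta_i|\le|X-k|/\min\{k,b-k\}$, and $\mathbb E(X-k)^2\le b$. Let $\beta'\in\mathcal A_b$ be the weights of this rule. By the Cauchy–Schwarz inequality, $\|\nabla\mathcal L(\beta',u)-\nabla\mathcal L(\beta,u)\|\le C/\sqrt b$ at $u=u(\alpha)$. Substituting in (3) gives the claim. ∎

Independence of the tokens within a batch was used only in part (c).

## B Necessity of State

In this appendix, constants may depend on $b$ and $k$. The instability comes from the matrix $M=H\Sigma A$, whose blocks are
$$
M_0=H_0\Sigma_0A_0=\begin{pmatrix}-24&64\\-8&21\end{pmatrix},\qquad\operatorname{tr}M_0=-3,\qquad\det M_0=8.
$$
The influence score at $u$ is $\langle u-z,Au\rangle$. So the *influence rule at $u$* keeps the $k$ tokens with the smallest $\langle Au,z\rangle$.

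**Lemma 4 (The optimum determines the rule).** *Let $x\ne0$. The rule that keeps the $k$ smallest values of $\langle x,z_i\rangle$ has expected kept mean $m-c\,\Sigma x/\|x\|_\Sigma$. The expected kept mean $\bar z$ of any rule satisfies*
$$
\langle x,\bar z\rangle\ge\langle x,m\rangle-c\|x\|_\Sigma,
$$
*with equality only if the two rules agree Lebesgue-almost everywhere. Consequently, for $y\ne0$, the pool $m(y)$ has optimal model $y$, and only the influence rule at $y$ attains it.*

*Proof.* Write $z_i=m+\zeta_i\Sigma x/\|x\|_\Sigma+z_i^\perp$, where $\zeta_i=\langle x,z_i-m\rangle/\|x\|_\Sigma$ is standard normal, and $z_i^\perp$ is centered and independent of $\zeta_i$. This gives the stated mean.

For almost every batch the $\zeta_i$ are distinct. Keeping the $k$ smallest is then the unique minimizer of $\sum_i\pi_i\zeta_i$. This proves the inequality and the equality case.

Finally, take $x=Ay$ and $m=m(y)$. The influence rule at $y$ has mean $y$. Every rule has $\langle Ay,\bar z-y\rangle\ge0$, so $f(\bar z)\ge f(y)+f(\bar z-y)$. ∎

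**Proof of Theorem 3.** Let $Z_t$ be the mean of the tokens kept at step $t$, so that
$$
u_{t+1}=u_t-\eta_tH(u_t-Z_t).
$$
Since $\|\Sigma\|<9$, we have $\|m(y)\|\le1+3c$ for $0<\|y\|\le1$. On all pools with $\|m\|\le1+3c$, we have $\mathbb E_t\|Z_t\|\le C$. Together with $\|I-\eta_tH\|\le1-\eta_t$, this gives $\mathbb E\|u_t\|\le C$ for all $t$.

Write $\operatorname{av}(X_t)=S^{-1}\sum_{t\in I}\eta_t\mathbb EX_t$. Telescoping the update gives
$$
\|\operatorname{av}(u_t-Z_t)\|\le C/S.\tag{15}
$$
Call $y$ a continuity point if $\pi(\cdot,z_{1:b})$ is continuous at $y$ for almost every batch. By regularity and Fubini's theorem, almost every $y$ is one.

*Case 1: at some continuity point $y$ with $0<\|y\|\le1$, the rule $\pi(y,\cdot)$ differs from the influence rule on a set of positive measure.*

Take $m=m(y)$, so that $F^*=f(y)$. Let $\bar z(u)$ be the expected kept mean under $\pi(u,\cdot)$, and let $\chi(u)=\langle Ay,\bar z(u)-y\rangle$. By Lemma 4, $\chi\ge0$ everywhere and $\chi(y)>0$. By dominated convergence, $\chi$ is continuous at $y$. Hence
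$$
\delta_0=\inf_u\big[f(u-y)+\chi(u)\big]>0.
$$
We have $f(u)-f(y)=f(u-y)+\langle Ay,u-y\rangle$. Using (15) to replace $u_t$ by $Z_t$ in the linear term,
$$
\operatorname{av}(f(u_t))-F^*\ge\operatorname{av}\big(f(u_t-y)+\chi(u_t)\big)-C/S\ge\delta_0-C/S.
$$
This proves the claim for small enough $\delta$.

*Case 2: for almost every $u$ in the unit ball, $\pi(u,\cdot)$ is the influence rule almost everywhere.*

This case includes exact influence selection. Take $m=0$, so that uniformly random selection attains $F^*=0$.

Given $u_t$, the next iterate is one of $\binom bk$ nondegenerate Gaussian vectors. So for $t\ge1$, the iterate $u_t$ almost surely avoids any fixed null set. In particular, almost surely $u_t\ne0$, and $\mathbb E_tZ_t=-\psi(u_t)$ whenever $\|u_t\|\le1$.

Both eigenvalues of $M_0$ have negative real part. By Lyapunov's theorem there is $Q\succ0$ with $QM_0+M_0^\top Q=-I$. Let $W(u)=\sqrt{u^\top Qu}$, a convex function with bounded gradient away from $0$. For $u\ne0$,
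$$
\langle\nabla W(u),-H\psi(u)\rangle=\frac{c\,\|u\|^2}{2\,W(u)\,\|Au\|_\Sigma}\ge c_1
$$
for a constant $c_1>0$. By convexity of $W$, for $t\ge1$,
$$
\mathbb E_tW(u_{t+1})\ge W(u_t)+\eta_t\big\langle\nabla W(u_t),H(\mathbb E_tZ_t-u_t)\big\rangle\ge W(u_t)+\eta_t(c_1-C\|u_t\|).
$$
The last inequality follows from the previous display when $\|u_t\|\le1$. When $\|u_t\|>1$ it holds for large enough $C$, because $\|\mathbb E_tZ_t\|$ is bounded.

Sum over the window, omitting $t=0$ if it is present, and use $0\le\mathbb EW(u_t)\le C$. This gives $\operatorname{av}(\|u_t\|)\ge c_2-C/S$ for a constant $c_2>0$. Since $A\succ0$, Jensen's inequality bounds $\operatorname{av}(f(u_t))$ below by a positive constant once $S$ is large. ∎

**Proof of Theorem 4(a).** **Step 1: the state changes the Jacobian by rank at most $p$.** On $\Omega\cap\{u\ne0\}$, define
$$
h_m(u,\xi)=\bar z(u,\xi;m)-m+\psi(u).
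$$
Let $\mathcal F$ be the countable family of coordinates of the maps $h_m$ with $m\in\mathbb Q^d$.

Choose any $p+1$ members of $\mathcal F$. The set where they all vanish and have independent differentials is a $C^1$ submanifold of $\mathbb R^{d+p}$ of dimension $d-1$. Its projection to the $u$-coordinates is therefore null. Let $\mathcal N$ be the union of these countably many null sets, and fix $y\notin\mathcal N$ with $0<\|Ay\|_\Sigma<c/3$.

Let $(y,\xi)$ be an equilibrium for the pool $m(y)$. By Lemma 4, $\pi(y,\xi,\cdot)$ is the influence rule at $y$ almost everywhere. The rule does not depend on the pool, so $h_m(y,\xi)=0$ for *every* $m$.

Since $y\notin\mathcal N$, the differentials of the members of $\mathcal F$ at $(y,\xi)$ span a space of dimension at most $p$. By continuity in $m$, this space contains the differentials of the coordinates of $h_{m(y)}$. Hence, at the equilibrium,
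$$
\partial_u\bar z=-\mathrm D\psi(y)+U,\qquad\operatorname{rank}U\le p.
$$

**Step 2: an unstable direction survives.** Put $\kappa=c/\|Ay\|_\Sigma>3$. Differentiation shows that $\mathrm D\psi(y)v=\kappa\Sigma Av$ whenever $y^\top A\Sigma Av=0$.

The block $H_0+\kappa M_0$ has trace $9-3\kappa<0$. So it has an eigenvalue $-\nu$ with $\operatorname{Re}\nu>0$. The corresponding eigenspace of $H+\kappa M$ in $\mathbb C^d$ has dimension at least $d/2\ge2p+2$. It therefore contains a vector $v\ne0$ satisfying the at most $2p+1$ independent linear conditions
$$
y^\top A\Sigma Av=0,\qquad Uv=0,\qquad(\partial_u\Xi)\,v=0.
$$
One step of the linearization of (5) sends $(v,0)$ to
$$
\big(v-\eta_t(H+\kappa M)v,\ 0\big)=(1+\eta_t\nu)\,(v,0),
$$
whatever $B_t$ is. Since $|1+\eta_t\nu|\ge1+\eta_t\operatorname{Re}\nu$ and $\sum_t\eta_t=\infty$, this solution is unbounded. So is its real or its imaginary part. ∎

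**Proof of Theorem 4(b).** Let the state be a reference model $w$, let $\Omega=\{u\ne w\}$, and select by excess loss. This keeps the $k$ smallest values of $\langle H(u-w),z\rangle$. By Lemma 4,
$$
\bar z=m-\nabla s\big(H(u-w)\big),\qquad s(x)=c\|x\|_\Sigma.
$$
Take $\Xi=\Lambda u-w$, where $\Lambda=I-H^{-1}A/6$. Let $B_t=I$ when $\tau$ divides $t+1$, and $B_t=0$ otherwise. At $(u,w)=(y,\Lambda y)$ we have $H(u-w)=Ay/6$. So this point is an equilibrium for the pool $m(y)$.

Let $\Gamma=\nabla^2s(Ay/6)\succeq0$. The linearized proxy update is
$$
\delta u_{t+1}=\delta u_t-\eta\,(H+H\Gamma H)(\delta u_t-\Pi\,\delta w_t),\qquad\Pi=(H+H\Gamma H)^{-1}H\Gamma H.
$$
Fix $0<\eta\le1/\|H+H\Gamma H\|$. As $\tau\to\infty$, the linear map over one period converges to
$$
(\delta u,\delta w)\mapsto(\Pi\,\delta w,\ \Lambda\Pi\,\delta w).
$$
With $Y=H^{1/2}\Gamma H^{1/2}$,
$$
H^{1/2}\Pi H^{-1/2}=(I+Y)^{-1}Y,\qquad H^{1/2}\Lambda H^{-1/2}=I-\tfrac16H^{-1/2}AH^{-1/2}.
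$$
Both matrices have norm below one, because $Y\succeq0$, $H\succeq I$ and $0\prec A\prec6I$. The limiting map thus has spectral radius below one. By continuity, so does the period map for all large $\tau$. ∎

## C Limitations and Future Work

The convergence results concern plain SGD under a PL condition, which is not known to hold for transformers, and we report no experiments. At $\lambda=1$, the value used in the experiments of [1], Theorem 2 gives blockwise optimality for the penalized problem. Our bound on the bi-level gap vanishes only as $\lambda$ grows. We do not claim that the exponent $1/7$ is optimal.

The lower bounds are worst-case statements about reaching the exact optimum. The gap $\delta$ in Theorem 3 depends on the selector. Theorem 4 concerns the linearized mean dynamics at smooth equilibria, and it allows time dependence only through the step sizes and gains. Selectors whose scoring functions themselves change with time are not covered.
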